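# Lower Bounds for the Binary-Preference Capacitated Selfish Replication Game: Quasi-Polynomial Local Search on Weighted Networks and the Price of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the known guarantees for the binary-preference capacitated selfish replication (CSR) game can be improved. Etesami and Başar showed that its price of anarchy is at most 3, and that $\epsilon$-best responses reach an approximate equilibrium in $n^{O(\log D)}$ steps, where $n$ is the number of players and $D$ is the diameter.

We prove that, for every fixed $\epsilon\in(1,1.02]$, finding such an equilibrium on networks with integer link lengths, nine resources and $D\le n$ is polynomial-time equivalent to general local search with an objective of $O(\log^2 n)$ bits. Hence no algorithm for this problem runs in time $n^{o(\log n)}$, unless local search with an $m$-bit objective and circuits of size $\mathrm{poly}(m)$ can be done in time $2^{o(m)}$.

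We also show that on unit-length networks even the best equilibrium can be inefficient. The worst-case price of stability is exactly 3 when cache sizes may differ, and at least 2 with unit caches.

## I. Introduction

When the nodes of a network decide for themselves what to cache, each prefers to store what is hardest to obtain from the others. Two questions arise: how costly are the resulting stable allocations, and how long does it take to find one?

Chun et al. [2] studied selfish replication without capacity constraints. Ko and Rubenstein [3] analyzed a protocol in which each node stores the resource farthest from it. The CSR game was introduced by Gopalakrishnan et al. [4], who allowed arbitrary access costs and cache sizes. They computed equilibria in polynomial time on hierarchical networks and for two resources on undirected networks. For binary preferences on undirected networks, they placed the problem in the class PLS of [5].

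Etesami and Başar [1] considered unit-length networks whose players are equally interested in all resources. They bounded the price of anarchy by 3, and stated that on trees every optimal allocation is an equilibrium. They also proposed the *$\epsilon$-best response algorithm*, in which a player moves only when she can multiply her radius by at least $\epsilon$, and proved that it stops after quasi-polynomially many steps.

In this paper we give lower bounds for both lines of results. Our main result concerns every algorithm, and not only a particular dynamics. For fixed $\epsilon\in(1,1.02]$, integer link lengths, nine resources and $D\le n$, computing a profile at which the $\epsilon$-best response algorithm stops is *complete* for local search with a log-squared number of objective bits (Theorem 4). The equivalence is unconditional. If local search with an $m$-bit objective needs time $2^{\Omega(m)}$, then the exponent $\log D$ is optimal up to a constant factor (Corollary 1). Completeness also holds for approximate Nash equilibria in the usual sense of cost, with tolerance $1/500$ (Corollary 2). This reduction needs link lengths, or relay nodes without caches.

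Our second result is for unit-length networks. With unequal caches, the factor 3 cannot be improved even by choosing the best equilibrium, on networks that are one node away from a tree (Theorem 2).

The idea of checking a computation with high-priority constraints, while low-priority constraints supply the next candidate, is due to Krentel [6]. Skopalik and Vöcking [7] proved PLS-hardness of approximate equilibria in congestion games, and Scheder and Tantow [8] did so through lexicographically weighted clauses. These reductions use polynomially many scales of priority. A network of polynomial diameter has only $O(\log n)$ scales, and the triangle inequality ties together the scales of neighboring players. We therefore cut the objective into blocks, spend nine scales on each block, and let only adjacent blocks interact. Our conclusion parallels Rubinstein's conditional quasi-polynomial lower bound for bimatrix games [9], although the methods differ.

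Section II gives the model and the existing results. Section III treats the price of stability, and Section IV proves the completeness theorem. Section V lists open questions.

**Notations:** We write $[n]=\{1,\dots,n\}$, $d(i,j)$ for shortest-path distance, and $D$ for the diameter. Logarithms are binary unless a base is shown. The parameter $\epsilon>1$ is a fixed rational number, and hidden constants may depend on it.

## II. Problem Formulation and Existing Results

### A. CSR Game Model

The players are the $n$ nodes of a connected undirected network with positive integer link lengths. The network is *unit-length* if all lengths equal 1. There is a set $O$ of $k$ resources. In a profile $P$, player $i$ holds one resource $P_i$.

Let $d_i(o)$ be the distance from $i$ to the nearest *other* holder of $o$, or $D+1$ if there is none. The *radius* and the *cost* of $i$ are

$$r_i=d_i(P_i),\qquad C_i=\sum_{o\ne P_i}d_i(o).$$

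Switching to $o$ lowers $C_i$ by $d_i(o)-r_i$. The social cost is $\sum_i C_i$. (In [1], a sole holder has radius $D$. Theorems 3 and 4 hold under either convention.)

**Definition 1.** A profile is an *$\epsilon$-equilibrium* if there is no player $i$ and resource $o$ with $d_i(o)\ge\epsilon r_i$.

These are exactly the profiles at which the $\epsilon$-best response algorithm stops.

In Section III we also allow a player to hold a set of resources whose size is her cache size. She then pays, for each resource outside that set, the distance to its nearest holder, or $D+1$ if there is none. Pure Nash equilibria (NE) exist in this setting [4]. The *price of stability* is the least social cost of an NE divided by the optimal social cost.

### B. The $\epsilon$-Best Response Algorithm

**Theorem 1** ([1, Theorems 2 and 4, Remark 1]). *On unit-length networks the following hold.*

1. *The price of anarchy is at most 3, also when cache sizes differ.*
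2. *The $\epsilon$-best response algorithm stops after $O(n^{2+\log_\epsilon D})$ steps, at a profile whose social cost is within a factor $2\epsilon+1$ of the optimum.*

A bound of the same form holds with link lengths. Let $N_s$ count the pairs of players who hold the same resource at a distance in $[\epsilon^s,\epsilon^{s+1})$. Suppose a player whose radius lies in this interval multiplies it by at least $\epsilon$. She destroys a pair counted by $N_s$ and creates only pairs of larger index. Thus

$$(N_0,N_1,\dots,N_{\lfloor\log_\epsilon D\rfloor})\quad\text{decreases lexicographically.}\tag{1}$$

Each entry is less than $n^2$, so there are at most $n^{2+2\log_\epsilon D}$ steps.

### C. Local Search with a Short Objective

**Definition 2.** An instance of SINK is a Boolean circuit with $T$ gates of fan-in at most two, inputs included. It computes a successor $S:\{0,1\}^\nu\to\{0,1\}^\nu$ and an $m$-bit integer $V(x)$, whose bits are the values of distinct gates. The task is to find $x$ with $V(S(x))\le V(x)$. SHORT-SINK is the restriction to $m\le(\log T)^2$.

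Every PLS problem whose objective is a nonnegative integer of $O(\log^2N)$ bits, on inputs of length $N$, reduces to SHORT-SINK. One lets $S$ perform an improving step, sends infeasible strings to an initial solution, and pads the circuit. An example is local Max-Cut with weights up to $N^{\log N}$.

Iterating $S$ solves SINK in at most $2^m$ steps. We know of no $2^{o(m)}$-time algorithm for circuits of size $\mathrm{poly}(m)$. The assumption that none exists is an analogue for PLS of the exponential-time hypothesis for PPAD used in [9].

## III. Price of Stability for the CSR Game

The example in [1] has an equilibrium that costs almost twice the optimum. In this section we construct networks in which all equilibria are costly.

**Theorem 2.** *Consider unit-length networks.*

*(a) With arbitrary positive cache sizes, the supremum of the price of stability is 3. It is approached by networks that become trees when one node is deleted.*

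*(b) With unit caches, the supremum is at least 2.*

*Proof.* We use the following observation from [1].

$(*)$ If two players at distance $r$ hold a common resource in an NE, then each of them has every resource within distance $r$.

Indeed, otherwise she would replace the common resource by a more distant one. Below, $t$ is a large integer.

(a) The upper bound is Theorem 1. For the lower bound, let $b=t^4$ and $k=tb$. Take a *hub* with cache size $(t-1)b$, and $t$ *servers* with cache size $b$. Join each server to the hub by a path of length $2t-1$, and to a node $z$ by a path of length $t$. Attach $t^3$ leaves, the *clients*, to $z$. All nodes other than the hub and the servers have unit caches, and their number is $\mu=O(t^3)$. Deleting the hub leaves a tree.

Fix an NE. Let $A$ be the set held by the hub and $B$ the set held by a server. Distinct servers are at distance $2t$. So if $A\cap B\neq\emptyset$, then $(*)$ gives $|A\cup B|\ge k-\mu$. Since $|A|+|B|=k$, we have $|A\cap B|\le\mu$ in every case.

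Hence at least $(t-1)b-(t+1)\mu=(1-O(1/t))k$ resources are held by the hub alone. Each costs every client $3t$, so the social cost is at least $(3-O(1/t))\,t^4k$.

If the servers instead hold disjoint sets, each client pays at most $(t+1)k$. The other $O(t^2)$ nodes pay $O(tk)$ each. The optimum is therefore at most $(1+O(1/t))\,t^4k$.

(b) Let $b=t^5$ and $k=tb$. Take a hub star with $(t-1)b$ leaves, $t$ server stars with $b$ leaves each, and $t^2$ client stars with $b$ leaves each. Join each server center to the hub center by a path of length $t-1$, and to each client center by a path of length $t$. There are $\mu=O(t^4)$ non-leaves.

Fix an NE. The hub leaves hold distinct resources, since otherwise $(*)$ would give $k\le(t-1)b+\mu$. Call their set $A$, and let $B$ be the set held by the leaves of a server star. A server leaf is at distance $t+1$ from the hub leaves, and farther from the leaves of the remaining stars. As in (a), $(*)$ gives $|A\cap B|\le\mu$. All server leaves together therefore hold at most $b+t\mu$ resources.

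The only leaves at distance less than $2t+1$ from a client leaf are the server leaves and those of its own star. So it pays at least $2t+1$ for each of at least $k-2b-(t+1)\mu=(1-O(1/t))k$ resources.

If the server leaves instead hold distinct resources, each client leaf pays at most $(t+2)k$. There are $t^2b$ client leaves, and the other $O(tb)$ nodes pay $O(tk)$ each. The ratio is at least $2-O(1/t)$. ∎

## IV. Quasi-Polynomial Lower Bound

The reduction has three steps. We first replace SINK by a system of registers in which only adjacent layers interact. We then simulate the registers by a coloring game in which every vertex uses a bounded range of priorities. Finally, we realize the priorities as distances.

### A. Towers of Registers

**Definition 3.** A *tower* has layers $1,\dots,J$, each a nonempty linearly ordered set of *registers*. All words below are binary and have the same length. A register $R$ of layer $j$ has two attributes.

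- Its *test* $\varphi_R(p,w)$ is a CNF formula in the bits of two words, with at most three literals per clause. If $j=1$, it does not involve $p$.
- Its *offer* is a word whose $i$th bit is specified to be a constant, or the $i$th bit of one of $y_{j-1},y_j,y_{j+1}$, among those that exist.

In a *state*, each register is empty or is occupied by a word. Here $y_j$ denotes the word in the highest occupied register of layer $j$, or the zero word if there is none. A word $w$ *passes* at $R$ if $\varphi_R(y_{j-1},w)$ holds. The state is *settled* if

- **(S1)** the word in each occupied register passes there, and
- **(S2)** each register whose offer passes there is occupied.

Condition (S2) does not require the register to contain its offer.

**Lemma 1.** *Given a SINK instance with $m=L\beta$, one can construct a tower with $L+1$ layers, every settled state of which yields a solution. The tower has words of length $T$, at most $2L(2^\beta+m)+2T$ registers, and $O(T)$ clauses per test.*

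*Proof.* Number the gates topologically, with the inputs first. The *table* $\hat x\in\{0,1\}^T$ lists their values on input $x$. For any word $w$, let $V[w]$ and $S[w]$ be the strings in the output positions. Let $\pi_j(w)$ be the integer formed by the $j\beta$ leading bits of $V[w]$, with $\pi_0=0$. Let $y_0$ be the table of the zero input.

*Layers $j\le L$.* Each test requires that $w$ be a table, together with one of the following conditions.

- $A_u$, for $u\in\{0,1\}^\beta$: $V[w]$ agrees with $V[p]$ on the first $(j-1)\beta$ bits, and its next $\beta$ bits are $u$.
- $B_i$, for $1\le i\le(j-1)\beta$: $V[w]$ agrees with $V[p]$ on the first $i-1$ bits, and bit $i$ is 1 in $V[w]$ and 0 in $V[p]$.

Each test is a 3-CNF formula with $O(T)$ clauses. Order the conditions upward by listing the $A_u$ in increasing order of $u$, followed by the $B_i$ in any order. Each condition has two consecutive registers. One is offered $y_{j-1}$, which is a constant if $j=1$, and the other is offered $y_{j+1}$.

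*Layer $L+1$.* There is a register $(q,a)$ for each $q\in[T]$ and $a\in\{0,1\}$, and these are ordered first by $q$. Its test says that the first $q$ bits of $w$ agree with the table of the input $S[p]$. This is expressed by the input and gate constraints up to position $q$. Its offer is $y_{L+1}$ with bit $q$ replaced by $a$. (Extending a computation trace one gate at a time is a standard device; see, for example, [10].)

Consider a settled state. Let $j\le L$, and suppose that $y_{j-1}$ is a table. It satisfies some $A_u$, so layer $j$ has an occupied register by (S2). By (S1), $y_j$ is a table and

$$\pi_{j-1}(y_j)\ge\pi_{j-1}(y_{j-1}),\tag{2}$$

with equality exactly when its register is of type $A$. By induction, this holds for all $j\le L$. Write $y_L=\hat x$.

Let $q$ be the index of the highest occupied register of layer $L+1$, with $q=0$ if there is none. The first $q$ bits of $y_{L+1}$ agree with the table of $S(x)$. If $q<T$, one of the two registers of index $q+1$ would have a passing offer, contrary to (S2). So $y_{L+1}$ is the table of $S(x)$.

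We now prove by induction on $j=0,\dots,L$ that

$$\pi_j(y_{j+1})\le\pi_j(y_j).\tag{3}$$

The case $j=0$ is trivial. For $j\ge1$, the induction hypothesis forces equality in (2), so $y_j$ lies in a register of some type $A_u$. If (3) failed, the table $y_{j+1}$ would satisfy $A_{u'}$ for some $u'>u$, or some $B_i$. The register with that condition and offer $y_{j+1}$ would then be occupied. It lies above the register of $y_j$, which is a contradiction.

For $j=L$, inequality (3) reads $V(S(x))\le V(x)$. ∎

### B. List Games

**Definition 4.** A *list game* is a graph in which each edge has an integer *level*, each vertex has a nonempty *list* of colors, and each color in a list has a *bias* in $\mathbb Z\cup\{\infty\}$. In a coloring from the lists, the *score* of a color $o$ at $v$ is the minimum of its bias at $v$ and the levels of the edges from $v$ to vertices colored $o$. The coloring is *stable* if each vertex holds a color of maximum score. The game has *width* at most $W$ if, at each vertex, any two of the finite biases and incident levels differ by at most $W$.

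Biases are infinite unless specified.

**Lemma 2.** *Given a tower with $J$ layers, one can construct in polynomial time a list game, every stable coloring of which yields a settled state. It has nine colors, lists of size at most four, and width at most 21. Its levels and finite biases lie in $[9,9J+20]$. The number of vertices charged to each register is linear in the word length plus the number of its clauses.*

*Proof.* We may assume that the positions of the words are divided into three classes, so that no clause contains two variables of the same class, whether they belong to $p$ or to $w$. To arrange this, make three copies of each position and let the $\tau$th literal of each clause use copy $\tau$. Add clauses equating the copies of each $w_i$, and apply each offer to all three copies. In a settled state, all stored words and all offers then have equal copies. The state therefore projects to a settled state of the original tower.

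The colors are $\star,\circ,\diamond$ and the pairs $(\tau,a)$ with $\tau\in[3]$ and $a\in\{0,1\}$. A vertex holding $(\tau,a)$ *shows* the bit $a$. A literal asserting that a variable of class $\tau$ equals $a$ is given the color $(\tau,1-a)$. Thus a vertex showing the value of that variable holds the literal's color exactly when the literal is false.

A *gate* of level $s$ and type $(\kappa,\kappa')$ is a vertex with list $\{\kappa,\kappa'\}$ and bias $s+1$ on $\kappa'$. It is joined by edges of level $s$ to its *inputs*, none of which has $\kappa'$ in its list. Its other edges have level at least $s+2$. The score of $\kappa'$ is always $s+1$. The score of $\kappa$ is $s$ if an input holds $\kappa$, and at least $s+2$ otherwise. So in a stable coloring,

$$\text{a gate holds }\kappa'\text{ if and only if some input holds }\kappa.\tag{4}$$

*Construction.* Fix a layer $j$ and put $h=9j$. Below, $R$ ranges over its registers, $i$ over positions, and $\tau$ is the class of $i$ whenever $i$ appears.

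1. The *variable* $x_{R,i}$ has list $\{(\tau,0),(\tau,1)\}$.
2. Each clause of $\varphi_R$ has a *clause vertex*. Its list consists of $\star$, with bias $h+20$, and the colors of its literals. It has an edge of level $h$ to $x_{R,i}$ for a literal on $w_i$, and to $Y_{j-1,i}$ (defined below) for a literal on $p_i$.
3. The *flag* $f_R$ is a gate of level $h+1$ and type $(\star,\circ)$. Its inputs are the clause vertices of $R$.
4. For each class $\tau$ there are two gates of level $h+3$. The gate $g_{R,\tau}$ has type $(\circ,(\tau,0))$ and input $f_R$. The gate $g'_{R,\tau}$ has type $(\star,(\tau,0))$, and its inputs are the flags of the registers above $R$ in the layer.
5. The *reader* $z_{R,i}$ is a gate of level $h+5$ and type $((\tau,0),\diamond)$. Its inputs are $x_{R,i}$, $g_{R,\tau}$ and $g'_{R,\tau}$.
6. The *output* $Y_{j,i}$ is a gate of level $h+7$ and type $((\tau,0),(\tau,1))$. Its inputs are the readers $z_{R,i}$ of the layer. The *inverter* $\bar Y_{j,i}$ has list $\{(\tau,0),(\tau,1)\}$ and an edge of level $h+9$ to $Y_{j,i}$.
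7. If bit $i$ of the offer of $R$ is taken from $y_{j'}$, put $u_{R,i}=Y_{j',i}$ and $\bar u_{R,i}=\bar Y_{j',i}$. If it is a constant $a$, these are new vertices with lists $\{(\tau,a)\}$ and $\{(\tau,1-a)\}$, respectively. Edges of level $h+19$ join $\bar u_{R,i}$ to $x_{R,i}$, and join $u_{R,i}$ to each clause vertex of $R$ with a literal on $w_i$.

The edges from $Y_{j,i}$ to clause vertices in item 2 have level $h+9$. The edges of item 7 at $Y_{j,i}$ and $\bar Y_{j,i}$ have level $h+10$, $h+19$ or $h+28$. Hence all gates meet the requirements above. The widest ranges are $[h,h+20]$ at clause vertices and $[h+7,h+28]$ at outputs, so the width is at most 21.

*The state.* Fix a stable coloring. Declare $R$ occupied if $f_R$ holds $\star$, and let its word be the one shown by its variables.

By (4), $z_{R,i}$ holds $(\tau,0)$ exactly when $R$ is the highest occupied register of its layer and $x_{R,i}$ shows 1. Therefore $Y_{j,i}$ shows bit $i$ of $y_j$. The inverter shows the opposite bit, because its edge to $Y_{j,i}$ has a strictly smaller level than its other edges. So $u_{R,i}$ shows the offered bit and $\bar u_{R,i}$ shows its negation.

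*Proof of (S1).* At a clause vertex, $\star$ has score at least $h+1$. The color of a literal that is false under $y_{j-1}$ and the variables of $R$ has score $h$, so it is not held. If $R$ is occupied, then by (4) none of its clause vertices holds $\star$. Each therefore holds the color of a true literal, and the word passes.

*Proof of (S2).* Suppose that $R$ is empty. Then its flag holds $\circ$ and its readers hold $\diamond$. At each of its clause vertices, $\star$ has score $h+20$. The color of a literal on $w$ that is false under the offer has score at most $h+19$, so it is not held.

Let $a$ be bit $i$ of the offer. At $x_{R,i}$, the color $(\tau,1-a)$ has finite score, because $\bar u_{R,i}$ holds it. An adjacent clause vertex could hold $(\tau,a)$ only as the color of the literal $w_i=1-a$, which we have just excluded. The other neighbors, $z_{R,i}$ and $\bar u_{R,i}$, do not hold it either. So $(\tau,a)$ has infinite score, and $x_{R,i}$ shows $a$. The variables of $R$ thus show its offer.

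If the offer passed, every clause would contain a true literal. Since the variables of a clause have distinct classes, no neighbor of the clause vertex would hold that literal's color, and its score would be infinite. No clause vertex would then hold $\star$. By (4), $R$ would be occupied, a contradiction. ∎

### C. From List Games to Networks

The CSR game has neither lists nor biases, and a player sees beyond her neighbors. Bounded width lets us deal with both differences.

**Lemma 3.** *Let $1<\epsilon\le1.02$. Consider a list game with $N$ vertices, nine colors, lists of size at most four, width at most 21, and all levels and finite biases in $[2,H]$. One can construct, in time polynomial in $N$ and $H$, a CSR game with nine resources, $N+9(H+1)$ players and diameter $O(\epsilon^H)$, every $\epsilon$-equilibrium of which yields a stable coloring.*

*Proof.* Identify resources with colors. Put $\ell_0=1000$ and $\ell_{s+1}=\lceil\epsilon\ell_s\rceil$. A link of level $s$ has length $\ell_s$. We have

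$$\epsilon\ell_s\le\ell_{s+1}\le1.021\,\ell_s,\qquad \ell_s\le\epsilon^s\Big(1000+\frac1{\epsilon-1}\Big).$$

Keep the vertices and edges of the list game. Add an *anchor* $(s,o)$ for each $0\le s\le H$ and $o\in O$, and call $s$ its *row*. For a vertex $v$ of the list game, let $a_v$ be the least of its finite biases and incident levels, or 2 if there are none. Add the following links.

- Links of level 0 join all pairs of anchors in row 0.
- For $s\ge1$, links of level $s$ join $(s,o)$ to $(s-1,o')$ for all $o'\ne o$.
- For each $o$ outside the list of $v$, a link of level $a_v-1$ joins $v$ to $(a_v-2,o)$.
- For each $o$ with finite bias $b$ at $v$, a link of level $b$ joins $v$ to $(b-1,o)$.

Every node reaches row 0 along links of strictly decreasing level. So the network is connected and $D=O(\epsilon^H)$.

*Only direct links matter.* At every node, the incident levels differ by at most 22. Let $t_v$ be one more than the largest level at node $v$. On a path starting at $v$, the first link has level at least $t_v-23$ and the second has level at least $t_v-45$. A path with two or more links therefore has length at least

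$$\big(1.021^{-23}+1.021^{-45}\big)\ell_{t_v}>(0.62+0.39)\,\ell_{t_v}>\ell_{t_v}.$$

Applying this to the nonadjacent anchors $(H,o)$ and $(H-1,o)$ gives $D\ge\ell_{H+1}\ge\ell_{t_v}$ for every $v$.

Given a profile, let $\sigma_v(o)$ be the minimum of $t_v$ and the levels of the links from $v$ to holders of $o$. The preceding bounds show that

$$\min\{d_v(o),\ell_{t_v}\}=\ell_{\sigma_v(o)}.$$

If $\sigma_v(o)>\sigma_v(P_v)$, then $r_v=\ell_{\sigma_v(P_v)}$ and $d_v(o)\ge\epsilon r_v$. Hence, in an $\epsilon$-equilibrium, every node holds a resource that maximizes $\sigma_v$.

*The anchors are forced.* Suppose two anchors of row 0 held the same resource. At either of them, that resource would have value 0, while a resource absent from the row would have value at least 1. So row 0 holds all nine resources. Rename the resources so that $(0,o)$ holds $o$.

Suppose that $(s-1,o)$ holds $o$ for every $o$. At the anchor $(s,o)$, every $o'\ne o$ has value $s$. All links at this anchor other than those to row $s-1$ have level $s+1$, so $o$ has value at least $s+1$. By induction, every anchor $(s,o)$ holds $o$.

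*The remaining nodes play the list game.* At a vertex $v$ of the list game, resources outside its list have value $a_v-1$, and those in its list have value at least $a_v$. So every such vertex holds a color from its list. For these colors, $\sigma_v$ is the minimum of $t_v$ and the score, and every finite score is less than $t_v$. The coloring is therefore stable. ∎

### D. Completeness and Running Time

**Theorem 3.** *Fix $\epsilon\in(1,1.02]$. Given a SINK instance with $T$ gates and $m=L\beta$, one can construct in time $\mathrm{poly}(2^\beta,T)$ a CSR game with integer link lengths, nine resources,*

$$n=O(2^\beta T^3)\qquad\text{and}\qquad D=O(\epsilon^{9L}),$$

*such that every $\epsilon$-equilibrium can be converted into a solution within the same time bound.*

*Proof.* Apply Lemmas 1, 2 and 3, with $J=L+1$ and $H=9L+29$. Each register contributes $O(T)$ vertices, and $L\le m\le T$. ∎

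Below, we add leading zeros to $V$ when necessary to make $m=L\beta$. We can also enlarge $n$ by adding isolated vertices with one-color lists to the list game. This does not affect the bound on $D$.

**Theorem 4.** *Fix $\epsilon\in(1,1.02]$. Finding an $\epsilon$-equilibrium on networks with integer link lengths, nine resources and $D\le n$ is polynomial-time equivalent to SHORT-SINK.*

*Proof.* Given a SHORT-SINK instance, apply Theorem 3 with $L=\beta=\lceil\log T\rceil$. Both $n$ and $D$ are polynomial in $T$, and we pad until $n\ge D$.

Conversely, encode profiles by bit strings so that every string represents a profile. Let $S$ perform the first available move that multiplies a radius by at least $\epsilon$, and leave the string unchanged if there is none. Let $V$ be the bitwise complement of the vector in (1), written with $\lceil2\log n\rceil$ bits per entry. It has $O(\log^2n)$ bits and increases with every move. Thus every solution is an $\epsilon$-equilibrium. Padding the circuit to a suitable polynomial size gives an instance of SHORT-SINK. This direction works for every fixed $\epsilon>1$. ∎

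**Corollary 1.** *Fix $\epsilon\in(1,1.02]$. Consider algorithms that find $\epsilon$-equilibria with integer link lengths and nine resources, and SINK instances with $T\le\mathrm{poly}(m)$.*

1. *An algorithm with running time $f(D)\,n^{o(\log D)}$, for any function $f$, would solve these instances in time $O(2^{\eta m})$ for every $\eta>0$.*
2. *An algorithm with running time $n^{o(\log n)}$ on networks with $D\le n$ would solve them in time $2^{o(m)}$. A polynomial-time algorithm on these networks would solve them in time $2^{O(\sqrt m)}$.*

*Proof.* For the first statement, take a large constant $L$ and $\beta=\lceil m/L\rceil$. Then $n\le2^{m/L}\mathrm{poly}(m)$, and $D\le2^{O(L)}$ is bounded independently of $m$. The total time is $2^{\eta_Lm}\mathrm{poly}(m)$, where $\eta_L\to0$ as $L\to\infty$.

For the second, take $L=\beta=\lceil\sqrt m\rceil$. After padding, $D\le n\le2^{O(\sqrt m)}$. ∎

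Since the number of resources is constant, the result does not depend on measuring improvement by the radius.

**Corollary 2.** *Fix a rational $\gamma\in(0,1/500]$. With integer link lengths, nine resources and $D\le n$, finding a profile in which no player can lower her cost by a fraction $\gamma$ or more is polynomial-time equivalent to SHORT-SINK.*

*Proof.* Suppose a profile is not a $1.02$-equilibrium. Then some player $i$ has a best response $o$ with $d_i(o)\ge1.02\,r_i$. Since $C_i\le8d_i(o)$, she gains at least $d_i(o)/51\ge C_i/408$. Every solution of the stated problem is therefore a $1.02$-equilibrium.

Conversely, a move to $o$ that gains at least $\gamma C_i$ gains at least $\gamma d_i(o)$, so $d_i(o)\ge r_i/(1-\gamma)$. Every $\frac1{1-\gamma}$-equilibrium is therefore a solution. Theorem 4 gives both reductions. ∎

**Remark 1.** The links in Theorem 4 have polynomially bounded lengths. Subdividing them preserves the distances between players. The hardness therefore also holds on unit-length networks in which some nodes are relays without caches.

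**Remark 2.** Some upper limit on $\epsilon$ is needed. Let the players choose once, in any order, each taking a resource whose nearest earlier holder is farthest away. Unused resources count as infinitely far. If two players at distance $r$ take the same resource, the later one had every resource within distance $r$, so both have every resource within distance $2r$. The outcome is an $\epsilon$-equilibrium for every $\epsilon>2$. In particular, our lower bound concerns finding a nearly stable allocation, and not merely one of low social cost.

## V. Conclusion

For fixed $\epsilon\in(1,1.02]$, nine resources and weighted networks with $D\le n$, finding an $\epsilon$-equilibrium of the CSR game is as hard as any local search problem with a log-squared number of objective bits. On these networks, the quasi-polynomial running time of the $\epsilon$-best response algorithm can be improved in the order of its exponent only through a subexponential algorithm for general local search. On unit-length networks with unequal caches, the factor 3 is tight even for the best equilibrium.

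Two questions remain. We do not know whether Theorem 4 holds on unit-length networks in which every node has a cache. We also do not know the complexity for $1.02<\epsilon\le2$, as we have not optimized the width of the construction.
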